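# The Sequential Depth of Gradient Descent: A Square-Root Law and an Exact Step Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilton, Gupta, Rana and Venkatesh describe $T$ steps of gradient descent as $T$ successive learning problems in reproducing kernel Banach space (RKBS). We determine how many such stages are actually needed. For an analytic network of any width and a stable learning rate $\eta$, the whole training sequence can be reproduced in $O(1+\sqrt{\eta T})$ stages. This rate is optimal, even against methods that may change the architecture, the optimiser and the hypothesis class and need only predict better than chance. It is optimal up to a factor $\sqrt{\log\log \eta T}$ for a single sine neuron, and the exponent $1/2$ is optimal for a single tanh neuron. At large learning rates not even one stage can be saved. For every $T$ there are problems on which $T$ steps on one tanh neuron reach 99% accuracy, while $T-1$ steps on any network cannot exceed 51%, even with super-polynomially more accurate gradients.

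## 1 Introduction

Neural tangent kernel theory [16] treats the whole of training as one learning problem in one feature space. This fails once the weights move appreciably. Shilton et al. [26] replace the tangent approximation by a power series that is exact in a finite neighbourhood of the current weights. Training then becomes a sequence of learning problems, one per gradient step, and their complexity bound is a sum of $T$ terms. In a footnote they suggest that the overlap between successive spaces may make the dependence on $T$ sublinear.

The two theories are extreme answers, $1$ and $T$, to one question:

> *How many successive learning stages does it take to do what $T$ steps of gradient descent do?*

The question also asks whether width, depth or a better optimiser can substitute for iterations. We show that the answer is governed by the learning rate.

For stable learning rates the answer is essentially $\sqrt{\eta T}$. A single stage reveals the risk on a whole neighbourhood, and a stable run can only cross $O(1+\sqrt{\eta T})$ neighbourhoods (Theorem 1). Conversely, a single neuron can extract new and indispensable information from nearly that many neighbourhoods (Theorems 2 and 3).

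For large learning rates the answer is exactly $T$ (Theorem 4). Gradient steps therefore form a strict hierarchy, and a single neuron separates each level from the one below.

## 2 Related Work

Separations between gradient descent and a fixed kernel are well known [9, 21]. Progressive learning over several steps has been analysed for two-layer networks [1, 7]. Engineered networks can emulate arbitrary algorithms [2], at a polynomial cost in steps. None of these results gives a tight comparison of $T$ steps on a standard model with fewer steps on all other models.

Our stages are rounds of vector-valued statistical queries [19, 13]. Masked parities separate two rounds from one [18], and pointer chasing gives round hierarchies in communication complexity and local privacy [25, 17]. The upper bounds there use purpose-built algorithms. Dagan and Feldman [6] prove a one-round lower bound for large-margin halfspaces, which plain gradient descent does learn, and ask about more rounds. Our Lemma 1 is an iterated masked-parity argument. What is new is that unmodified gradient descent on one neuron follows the chain, and does so at the optimal speed.

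Chain constructions also give lower bounds in optimisation [24, 4], but there the algorithm sees only local information about one prescribed objective. Theorem 1 combines the expansion of [26] with a path-length count like those used for high-order and ball-oracle methods [11, 5]. Polynomial expansions have been used to remove interaction from private learning [27].

Three further ideas are borrowed:

- the decoding wave of spatially coupled codes [20];
- low-degree threshold approximation of parity [3, 8];
- generating monomials by rescaling an activation [23].

## 3 Notations

We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The norm $\|\cdot\|$ is the Euclidean or Hilbert norm, $\odot$ is the Hadamard product, and $e_j$ is a standard basis vector. Logarithms are natural unless marked.

The learning rate is $\eta$, the number of steps is $T$, and $\Gamma=\eta T$ is the *training time*. Throughout, $\epsilon\in(0,1/5]$ is fixed.

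A *problem* is a distribution of examples $z=(x,y)$ with $\|x\|\le1$ and $y=\pm1$. The *error* of a predictor $f$ is $\mathbb P[yf(x)\le0]$.

## 4 Background

### 4.1 Sequential Learning in Feature Space

**Definition 1.** An *$S$-stage learner of precision $\tau$* does the following $S$ times. It chooses a feature map $\Phi$ from examples into the unit ball of a Hilbert space, and receives some $\hat\Phi$ with $\|\hat\Phi-\mathbb E\Phi(z)\|\le\tau$. Each choice may depend on earlier responses and on random coins. Finally it outputs a predictor.

The feature dimension, the computation and the form of the predictor are unrestricted. Each of the following is one stage, after normalising the features:

- A gradient step on any network. Take $\Phi$ to be the per-example gradient. Momentum, preconditioning and higher derivatives need no extra stage.
- Kernel ridge regression, which uses only the first two moments of the features and label.
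- The regularised RKBS step of [26] with absolute or squared error, for the same reason.

The learner *solves* a family of problems if its expected error is at most $\epsilon$ for every member and all valid responses. It *fails* on the family if its expected error is at least $1/2-\epsilon$ for some member and some valid responses.

## 5 Setup and Assumptions

A network $f_W$ has weights $W\in\mathbb R^P$, per-example loss $\ell(W;z)\ge0$ and risk $R(W)=\mathbb E\,\ell(W;z)$. For the upper bound we assume that training stays in a convex set $\mathbb W$ with two properties.

1. **Finite neighbourhoods.** For all $W\in\mathbb W$ and all $z$, the map $\Delta\mapsto\nabla\ell(W+\Delta;z)$ is holomorphic with norm at most $M$ on the complex ball $\|\Delta\|\le2\rho$.
2. **Smoothness.** $\nabla R$ is $\beta$-Lipschitz on $\mathbb W$.

For tanh or sine networks whose weight matrices have bounded spectral norm, $\rho$, $M$ and $\beta$ do not depend on the widths (Appendix A.2).

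The lower bounds use a *single neuron* $f_w(x)=\sigma(\langle w,x\rangle)$, with $\sigma=\sin$ or $\sigma=\tanh$ and the absolute error
$$\ell=|y-f_w(x)|=1-yf_w(x).$$
Both activations are bounded and analytic, as required in [26]. Here $\mathbb W$ is the whole space, $\beta=1$, and the error is at most the risk.

### 5.1 Gradient Descent Training

As in [21], a *$\zeta$-accurate run* is any sequence
$$W_{s+1}=W_s-\eta g_s,\qquad\|g_s-\nabla R(W_s)\|\le\zeta,\qquad 0\le s<T .$$
If per-example gradients have norm at most $1$, stochastic gradient descent with fresh batches of size $O(\zeta^{-2}\log (2T))$ is such a run with high probability. We call $\eta$ *stable* if $\eta\beta\le1$.

## 6 Analysis of T Iterations

### 6.1 Contribution 1: Merging Gradient Steps

The first result quantifies the overlap between successive neighbourhoods.

**Theorem 1.** *Let $\eta$ be stable and $0<\zeta\le M$. There is a learner that, for every problem, outputs a $\zeta$-accurate run of length $T$ from a given $W_0$ using at most*
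$$S=1+\frac2\rho\sqrt{\Gamma\,\big(R(W_0)+\Gamma\zeta^2\big)}$$
*stages of precision $\tau=\frac{\zeta}{4M}P^{-q/2}$, where $q=\lceil\log_2(4M/\zeta)\rceil$. For a single neuron with $|\sigma'|\le M$ on the strip $|\mathrm{Im}\,u|\le2\rho$, precision $\tau=\zeta/(2M)$ suffices.*

The proof is in Appendix A. Note that:

- The learner reproduces every iterate, and no convexity of the risk is assumed.
- For $\zeta\le\Gamma^{-1/2}$ and bounded initial risk, the count is $O(1+\sqrt{\eta T}/\rho)$.
- The number of parameters affects the precision but not the count.

### 6.2 Contribution 2: Optimality of the Square Root

One might hope to do better by abandoning the trajectory, or the network. The next two theorems rule this out.

**Theorem 2.** *Let $r\ge1$, let $k\ge8$ be even, let $\eta\le1$, and suppose*
$$21\,r^2k^2\,\epsilon^{-1}\log(k/\epsilon)\le\Gamma\le2^{k-1}.$$
*There is a family of problems in $\mathbb R^{2kr}$, with a common input distribution and noiseless labels $y=\sin\langle w^\star,x\rangle$, such that:*

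1. *every $\Gamma^{-2}$-accurate run of the sine neuron with $\|w_0\|_\infty\le1/(256\sqrt k)$ has $R(w_T)\le\epsilon$;*
2. *every learner with fewer than $r$ stages and precision $\tau\ge2^{-k/2}\sqrt{2r/\epsilon}$ fails.*

**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and $b\ge1$. For all $\eta\le1$ and $T$ with $\Gamma$ sufficiently large, there is a family of problems such that:*

1. *every $\Gamma^{-7}$-accurate run of the tanh neuron with $\|w_0\|_\infty\le\Gamma^{-3}$ ends with error at most $\epsilon$;*
2. *every learner with fewer than $\Gamma^{1/2-\alpha}$ stages and precision $\tau\ge\Gamma^{-b}$ fails.*

To combine these with Theorem 1, fix $b\ge8$. Consider all families on which every $\Gamma^{-7}$-accurate run of the $\sigma$-neuron from $w_0=0$ ends with error at most $\epsilon$. The *sequential depth* $S_\sigma(\eta,T)$ is the least $S$ such that each of these families is solved by an $S$-stage learner of precision $\Gamma^{-b}$.

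**Corollary 1 (square-root law).** *Uniformly in $\eta\le1$, as $\Gamma=\eta T\to\infty$,*
$$\frac{c\sqrt\Gamma}{\log\Gamma\,\sqrt{\log\log\Gamma}}\le S_{\sin}(\eta,T)\le\frac{C\sqrt\Gamma}{\log\Gamma},\qquad \Gamma^{1/2-o(1)}\le S_{\tanh}(\eta,T)\le C\sqrt\Gamma ,$$
*where $c,C>0$ depend only on $b$ and $\epsilon$.*

The proofs are in Appendices B and C. The problems contain $r$ hidden keys. The data reveal each key only in combination with a parity of the previous one, so a stage uncovers at most one key. A neuron whose weights align with a key computes that parity in its derivative, so its gradient points at the next key. Each key is carried by about a $1/r$ fraction of the data and takes time about $r$ to learn. This gives $\Gamma\approx r^2$.

### 6.3 Contribution 3: An Exact Step Hierarchy

When the learning rate is large, each step can leave the current neighbourhood. Then no merging is possible at all.

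**Theorem 4.** *For all sufficiently large $d$ and every $1\le T\le\sqrt d$, there is a family of problems in $\mathbb R^d$, with a common input distribution, such that:*

1. *every $d^{-9}$-accurate run of the tanh neuron with $\eta=d^9$ and $\|w_0\|_\infty\le d$ has $R(w_T)\le\epsilon$;*
2. *every learner with $T-1$ stages and precision $\tau\ge d^{-\frac14\sqrt{\log d}}$ fails.*

The proof is in Appendix D, and the exponents are not optimised. Note that:

- Part 1 uses a constant learning rate. It covers standard Gaussian initialisation and batches of polynomial size.
- Part 2 covers $T-1$ steps on a network of any width and depth, with any loss and optimiser. Gradient accuracy is measured relative to the largest per-example gradient.
- The description of training in [26], with one stage per step, therefore cannot be shortened in general.

## 7 Application – Reusing the Training Set

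The bound of [26] adds up the Rademacher complexities of $T$ neighbourhoods. Such a sum needs care, because the later neighbourhoods depend on the sample. Drawing a new sample for each neighbourhood removes this dependence, and Theorem 1 shows that few samples are required.

**Corollary 2.** *Take $S$ and $\tau$ from Theorem 1. Run gradient descent on the empirical risk of a batch of size*
$$N\ge\tau^{-2}\big(1+\sqrt{2\log(T/p)}\big)^2 .$$
*Draw a fresh batch only when the weights are more than $\rho$ from where the current batch was drawn. With probability at least $1-p$, the run is $\zeta$-accurate for the population risk and uses at most $S$ batches.*

For a tanh neuron with $\Gamma\ge1$ and $\zeta\le\Gamma^{-1/2}$, all $T$ gradients therefore generalise with
$$O\big(\sqrt{\eta T}\,\zeta^{-2}\log(2T/p)\big)$$
examples in total, in any dimension. This is a form of the sublinear dependence on $T$ anticipated in [26].

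## 8 Conclusions and Future Directions

Stable gradient descent on an analytic network amounts to about $\sqrt{\eta T}$ stages of learning in feature space. With large steps it can amount to $T$. In both regimes a single neuron can use essentially all of these stages, and no other architecture can avoid them.

The lower bounds concern constructed problems, and learners that see the data through approximate averages. Some restriction of this kind is necessary, since raw examples would reveal the keys by Gaussian elimination. Theorem 3 controls the error but not the risk. Theorem 1 counts stages rather than computation, and for deep networks it needs quasi-polynomial precision. It would be useful to make that precision polynomial, and to find the sequential depth at learning rates between the two regimes.

## Appendix A: Merging Steps

### A.1 Proofs of Theorem 1 and Corollary 2

**One stage covers one neighbourhood.** Fix a centre $W_{\mathcal O}$ and expand over multi-indices $\gamma$:
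$$\nabla\ell(W_{\mathcal O}+\Delta;z)=\sum_\gamma c_\gamma(z)\Delta^\gamma .$$
Put $\varrho=2\rho/\sqrt P$. The torus $|\Delta_i|=\varrho$ lies in the ball of Assumption 1. By Parseval's identity,
$$\Phi(z)=\big(c_\gamma(z)\varrho^{|\gamma|}/M\big)_\gamma$$
has norm at most $1$. Given a response $\hat\Phi$, define
$$g(\Delta)=M\sum_{|\gamma|\le q}\hat\Phi_\gamma\,(\Delta/\varrho)^\gamma .$$

Let $\|\Delta\|\le\rho$. By Cauchy's estimate, the degree-$l$ part of the series has norm at most $M2^{-l}$. Truncation therefore costs at most $M2^{-q}\le\zeta/4$.

Next, $\sum_{|\gamma|=l}|u^\gamma|^2\le\|u\|^{2l}$ and $\|\Delta/\varrho\|^2\le P/4$. By Cauchy–Schwarz, the error in the response costs at most
$$M\tau\Big(\sum_{l\le q}(P/4)^l\Big)^{1/2}\le2M\tau P^{q/2}=\zeta/2 .$$
So $g(\Delta)$ is within $3\zeta/4$ of $\nabla R(W_{\mathcal O}+\Delta)$ on the whole ball.

For a single neuron, write $\sigma'(\langle w_{\mathcal O},x\rangle+u)=\sum_lc_l(x)u^l$ and use instead
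$$\Phi(z)=\big(-y\,c_l(x)(2\rho)^l\,x^{\otimes(l+1)}/M\big)_{l\ge0}.$$
This has norm at most $1$ by Parseval's identity. Contracting it with $\big(M(\Delta/2\rho)^{\otimes l}\big)_l$ gives the gradient exactly. That sequence has norm at most $2M$, so the error is at most $2M\tau=\zeta$.

**Counting stages.** The learner runs gradient descent using $g$. It starts a new stage, centred at the current iterate, when that iterate is more than $\rho$ from the centre. By smoothness and $\eta\beta\le1$,
$$R(W_{s+1})\le R(W_s)-\tfrac\eta2\|g_s\|^2+\eta\zeta\|g_s\|\le R(W_s)-\tfrac\eta4\|g_s\|^2+\eta\zeta^2 .$$
Summing and using $R\ge0$ gives $\eta\sum_s\|g_s\|^2\le4(R(W_0)+\Gamma\zeta^2)$. Hence the path length satisfies
$$\eta\sum_s\|g_s\|\le2\sqrt{\Gamma(R(W_0)+\Gamma\zeta^2)} .$$
Consecutive centres are more than $\rho$ apart, which proves Theorem 1. ∎

For Corollary 2, each batch is independent of its centre. By McDiarmid's inequality [22], the batch mean of $\Phi$ is a valid response with probability at least $1-p/T$. The batch gradient differs from the resulting $g$ only by truncation. This is at most $\zeta/4$ in general and zero for a single neuron. A union bound and the count above complete the proof. ∎

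### A.2 The Assumptions for Deep Networks

Let $x^{[0]}=x$, $x^{[j+1]}=\sigma(W^{[j]\mathrm T}x^{[j]})$ and $f=x^{[D]}$, with $\ell=1-yf$. Suppose all spectral norms are at most $B$, and put $G=4(B+1)$.

Both activations satisfy $\sigma(0)=0$, and $|\sigma'|\le4$ on $|\mathrm{Im}\,u|\le1$. Hence $\|x^{[j]}\|\le G^j$.

Take a complex step with $\|\Delta\|\le4\rho:=1/(DG^D)$. By induction on $j$, the activations $x^{[j]}$ change by at most $jG^j\|\Delta\|$. Indeed, the next pre-activations then change by at most
$$(B+1)jG^j\|\Delta\|+G^j\|\Delta\|\le\tfrac14(j+1)G^{j+1}\|\Delta\|<1,$$
so they stay in the strip.

Thus $f$ is holomorphic on this ball and changes by at most $1$. Cauchy's estimate gives $M=1/(2\rho)$ and $\beta=M/(2\rho)$. These depend only on $B$ and $D$.

## Appendix B: Chained Problems

### B.1 Construction

Fix $r\ge1$, an even $k\ge8$, $n\ge2k$, and *keys* $v_1,\dots,v_r\in\{\pm1\}^n$. A *probe* of weight $k$ is a uniformly random $a\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries. Define
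$$\chi_v(a)=\cos\big(\tfrac\pi2\langle v,a\rangle\big)=(-1)^{k/2}\prod_{i:\,a_i\ne0}v_ia_i .$$

The input has $r$ blocks. Block $t$ has dimension $n_t$ and a *target* $V_t\in\{\pm1\}^{n_t}$ determined by $v_t$. For $t<r$ we take $n_t=n$ and $V_t=v_t$. There are $r+1$ types of unscaled example $(\bar x,\bar y)$. Blocks that are not mentioned are zero.

**Links (types $t\le r$).** Draw independently a probe $a$ of weight $k$, a uniform $j\in[n_t]$ and a uniform sign $\varsigma$. Put $a$ in block $t-1$ and $\varsigma e_j$ in block $t$. Set
$$\bar y=\chi_{v_{t-1}}(a)\,\varsigma V_{t,j}.$$
For $t=1$, omit $a$ and $\chi$.

**Bulk (type $r+1$).** These examples lie in block $r$. We use one of two endings.

*Plain ending.* Here $n_r=n$ and $V_r=v_r$. The input $\bar x$ is a probe of weight $k+1$, and
$$\bar y=\sin\big(\tfrac\pi2\langle v_r,\bar x\rangle\big)=(-1)^{k/2}\prod_{i:\,\bar x_i\ne0}v_{r,i}\bar x_i .$$

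*Lifted ending.* Let $m$ be the least even integer with $m\ge\sqrt{2k\log(16/\epsilon)}$, and assume $m<k$. Let
$$F(u)=\prod_{j\text{ odd},\ 0<j<m}(j^2-u^2).$$
For even $u$ with $|u|\le m$ we have $(-1)^{u/2}F(u)\ge1$. On $\{\pm1\}^k$, expand
$$F(\varsigma_1+\dots+\varsigma_k)=\sum_{|I|\le m}c_{|I|}\prod_{i\in I}\varsigma_i .$$
The sum of the absolute coefficients is submultiplicative, so it is at most $\Lambda:=(2k)^m$.

Index block $r$ by the sets $I\subseteq[n]$ with $|I|\le m$. For a probe $a$ of weight $k$, put
$$V_{r,I}=\prod_{i\in I}v_{r,i},\qquad\bar x_I=c_{|I|}\prod_{i\in I}a_i,\qquad\bar y=\chi_{v_r}(a).$$
Then $\langle V_r,\bar x\rangle=F(\langle v_r,a\rangle)$. By Hoeffding's inequality [15], bulk examples satisfy
$$\|\bar x\|_1\le\Lambda,\qquad\mathbb P\big[\bar y\langle V_r,\bar x\rangle\ge1\big]\ge1-\epsilon/8. \tag{1}$$

A *chained problem* first draws a type, choosing the bulk with probability at least $1-\epsilon$. It then draws $(\bar x,\bar y)$ of that type, and multiplies $\bar x$ by a scalar and $\bar y$ by a sign. Given the type, the scalar and sign are independent of $(\bar x,\bar y)$. Their joint law and the type probabilities do not depend on the keys. Varying the keys gives a family.

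### B.2 One Key per Stage

The next lemma applies the orthogonality of parities [12] once for each link.

**Lemma 1.** *Suppose every probe used has at least $J$ possible supports, and $\tau^2\ge2r/(\epsilon J)$. Then every learner with fewer than $r$ stages and precision $\tau$ fails on the family.*

*Proof.* Choose the keys independently and uniformly. Write the feature map of stage $s$ as $\Phi^0(x)+y\Phi^1(x)$, where $\|\Phi^1\|\le1$. First run the learner on the truncated responses
$$\mathbb E\,\Phi^0(x)+\mathbb E\big[y\,\Phi^1(x)\,\mathbf 1\{\text{type}\le s\}\big].$$
The law of $x$ does not involve the keys. By induction, the map chosen at stage $s$ depends only on the learner's coins and $v_1,\dots,v_{s-1}$. The response at stage $s$ depends in addition on $v_s$.

Fix $t>s$, and condition on the coins and on all keys except $v_{t-1}$. This fixes $\Phi^1$. Grouping examples by the support $B$ of their probe gives
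$$\mathbb E[y\,\Phi^1(x)\mid\text{type }t]=\frac1{J_t}\sum_BG_B\prod_{i\in B}v_{t-1,i}.$$
Here $J_t\ge J$ is the number of supports, $\|G_B\|\le1$, and $G_B$ does not depend on $v_{t-1}$. Distinct parities are orthonormal, so this vector has mean squared norm at most $1/J$.

By convexity, the same bound holds for the difference between the truncated response and the true mean. By Markov's inequality, all truncated responses are valid except with probability at most $r/(J\tau^2)\le\epsilon/2$.

Under truncated responses the predictor is independent of $v_r$. Every bulk label contains a nonempty parity of $v_r$, so the expected error is at least $(1-\epsilon)/2$.

Now answer with the truncated response when it is valid and with the true mean otherwise. The outcome changes with probability at most $\epsilon/2$. The error averaged over keys and coins is therefore at least $1/2-\epsilon$, and so the same holds for some choice of keys. ∎

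## Appendix C: Stable Learning Rates

### C.1 The Learning Wave

Let $\theta$ have the block structure above, and put $u=\sin\theta$ coordinatewise. We use three averages:

- $\bar u_t$ is the mean of block $t$ of $u$.
- $P_t$ is the mean of the products of $k$ distinct coordinates of that block, with $P_0=1$.
- $Q$ is the mean of the products of $k+1$ distinct coordinates of block $r$.

For $\mu>0$ and $\mu'\ge0$ with $r\mu+\mu'\le1$, define
$$U(\theta)=\mu\sum_{t=1}^rP_{t-1}\bar u_t+\mu'Q .$$

This is the correlation of a sine neuron with the labels. Indeed, for an odd number of independent uniform signs $\varsigma_i$,
$$\mathbb E\Big[\sin\Big(\tfrac\pi2\sum_i\varsigma_i\Big)\sin\Big(\sum_i\theta_i\varsigma_i\Big)\Big]=\prod_i\sin\theta_i . \tag{2}$$
To see this, write the first factor as a signed product of the $\varsigma_i$ and use $\mathbb E[\varsigma e^{\mathrm i\theta\varsigma}]=\mathrm i\sin\theta$.

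By (2), $\mathbb E[\bar y\sin\langle V\odot\theta,\bar x\rangle]$ equals $P_{t-1}\bar u_t$ on link $t$, and equals $Q$ on the plain bulk.

**Lemma 2.** *Let $\bar n=\max_tn_t$, let $h,\vartheta\in(0,1/4]$ and $\kappa\in(0,k^{-1/2}]$, and put*
$$\delta=\frac{\vartheta^2}{8\bar n},\qquad\iota=\frac{\kappa\delta}{3hT}.$$
*Let $\theta^{s+1}=\theta^s+h\nabla U(\theta^s)+\xi^s$, where $\|\xi^s\|_\infty\le h\iota$ whenever $\|\theta^s\|_\infty\le\pi$. Suppose*
$$\|\theta^0\|_\infty\le\delta,\qquad\vartheta^{k-1}\le\iota,\qquad hT\ge\frac{9r\bar n}\mu\log\frac4\kappa .$$
*Then every coordinate of $\theta^T$ is within $\kappa$ of $\pi/2$.*

*Proof.* We have $\partial U/\partial\theta_{t,i}=(A_t+K_{t,i})\cos\theta_{t,i}$, where
$$A_t=\frac{\mu P_{t-1}}{n_t},\qquad K_{t,i}=\mu\,\bar u_{t+1}\frac{\partial P_t}{\partial u_{t,i}}\quad(t<r),\qquad K_{r,i}=\mu'\frac{\partial Q}{\partial u_{r,i}} .$$
Always $|A_t|+|K_{t,i}|\le1$.

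**Step 1: no block moves far in the wrong direction.** Call a block *asleep* until one of its coordinates first exceeds $\vartheta$, and *awake* from then on. We claim that at all times up to $T$:

- (a) every coordinate of a sleeping block is at least $-2\delta$;
- (b) every coordinate of an awake block satisfies $|\theta_{t,i}-\frac\pi2|\le\frac\pi2-0.6\vartheta$.

Suppose this holds before time $s$. At those times $\|\theta\|_\infty\le\pi$, sleeping blocks have $|u_{t,i}|\le\vartheta$, and awake blocks have $u_{t,i}\ge\vartheta/2$. Hence $A_t\ge-\iota$ for every block, and $|K_{t,i}|\le\iota$ for sleeping blocks.

Put $I_t(s)=h\sum_{s'<s}A_t(s')_+$. Suppose block $t$ was asleep at all times before $s$. Then its cosines lay in $[0.9,1]$. The initial value, the negative part of $A_t$, the term $K_{t,i}$ and the noise together contribute at most $\delta+3hT\iota\le2\delta$. Therefore
$$0.9\,I_t(s)-2\delta\le\theta^s_{t,i}\le I_t(s)+2\delta\qquad\text{for all }i. \tag{3}$$
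This proves (a). If the block wakes at time $s$, then $I_t(s)\ge\vartheta-2\delta$. All its coordinates then lie between $0.8\vartheta$ and $\vartheta+2h<\pi/2$.

After waking, the part $h(A_t+K_{t,i})_+\cos\theta_{t,i}$ of an update cannot increase $|\theta_{t,i}-\pi/2|$. The total increase since waking is thus at most
$$2hT\iota+h\sum(K_{t,i})_- ,$$
where the sum is over the steps since waking.

For an awake block, $K_{t,i}<0$ requires $t<r$ and $\bar u_{t+1}<0$. In that case block $t+1$ is asleep, $\bar u_{t+1}\ge-2\delta$, and $I_{t+1}<3\delta$ by (3). Since $\partial P_t/\partial u_{t,i}\le P_t/u_{t,i}\le2P_t/\vartheta$, we get
$$(K_{t,i})_-\le\frac{4\delta\,n_{t+1}}{\vartheta}A_{t+1}.$$
Each such step adds $hA_{t+1}\le1/n_{t+1}$ to $I_{t+1}$. The sum of $hA_{t+1}$ over these steps is therefore at most $3\delta+1/n_{t+1}\le2/n_{t+1}$.

The total increase is thus at most $\delta+8\delta/\vartheta\le0.2\vartheta$. This proves (b).

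**Step 2: the blocks converge in turn.** The hypothesis on $hT$ gives $\iota\le\kappa\mu/(16\bar n)$. By Step 1,
$$K_{t,i}\ge-\max(\iota,2\delta\mu)\ge-\frac{\mu}{4\bar n}.$$
So whenever $P_{t-1}\ge1/2$, we have $A_t+K_{t,i}\ge\mu/(4\bar n)$.

Put $\varphi=\pi/2-\theta_{t,i}$. Step 1 gives $|\varphi|<1.6$, so $\sin\varphi/\varphi\ge1/2$. Whenever $P_{t-1}\ge1/2$, it follows that
$$|\varphi^{s+1}|\le\Big(1-\frac{h\mu}{8\bar n}\Big)|\varphi^s|+h\iota .$$

Suppose $P_{t-1}\ge1/2$ from some time onwards, and let $s_0=\lceil\frac{8\bar n}{h\mu}\log\frac4\kappa\rceil$. From $s_0$ steps later onwards, the whole block satisfies
$$|\varphi|\le\kappa/2+8\bar n\iota/\mu\le\kappa .$$
Consequently $P_t\ge1-k\kappa^2/2\ge1/2$ from then on. Since $P_0=1$ and $rs_0\le T$, induction on $t$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Take $n=2k$ and the plain ending. Give each link probability $\mu=\epsilon/r$ and the bulk probability $\mu'=1-\epsilon$. Put $x=\lambda\bar x$ and $y=\bar y$, with $\lambda=(k+1)^{-1/2}$. Then $\|x\|\le1$ and $y=\sin\langle w^\star,x\rangle$ for $w^\star=\frac\pi{2\lambda}V$.

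Part 2 is Lemma 1 with $J=2^k\le\binom{2k}{k+1}$.

For part 1, put $\theta=\lambda V\odot w$. By (2), $R=1-U(\theta)$. A run therefore has the form in Lemma 2, with
$$h=\frac{\eta}{k+1},\qquad\|\xi^s\|_\infty\le h\sqrt{k+1}\,\Gamma^{-2}.$$
Choose $\vartheta=1/4$ and $\kappa=\sqrt{\epsilon/(k+1)}$, so that $\delta=1/(256k)$. We check the hypotheses.

- The bound on $w_0$ gives $\|\theta^0\|_\infty\le\delta$.
- The condition on $hT$ follows from $18(k+1)\le21k$ and $4/\kappa\le k/\epsilon$.
- The lower bound on $\Gamma$ implies $\Gamma\ge768(k+1)/\sqrt\epsilon$. Hence $\iota\ge\kappa/(768\Gamma)\ge\sqrt{k+1}\,\Gamma^{-2}$, which covers the noise.
- Since $\Gamma\le2^{k-1}$, we also have $\iota\ge\Gamma^{-2}\ge\vartheta^{k-1}$.

At time $T$, every monomial of $U$ has at most $k+1$ factors, each at least $1-\kappa^2/2$. So $U\ge1-\epsilon/2$ and $R(w_T)\le\epsilon$. ∎

### C.3 From Sine to Tanh

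Randomly rescaling the inputs makes a tanh neuron follow the dynamics of a sine neuron, at a small cost in speed.

**Lemma 3.** *For all $L\ge1$ and $\alpha'>0$ there is a constant $C$ with the following property. For every $\iota'\in(0,1)$ there is a signed measure $\nu$ on $(0,1]$, with total variation $\|\nu\|\le C\iota'^{-\alpha'}$, such that*
$$\Big|\int\omega\operatorname{sech}^2(\omega u)\,d\nu(\omega)-\cos u\Big|\le\iota'\qquad\text{for }|u|\le L .$$

*Proof.* The partial fraction expansion of tanh [14] gives $\operatorname{sech}^2u=\sum_j(-1)^jb_ju^{2j}$ for $|u|<\pi/2$, where
$$b_j=2(2j+1)\sum_{l\ge0}\big((l+\tfrac12)\pi\big)^{-2j-2}\in[3^{-j},1].$$
Put $B=11^{1+1/\alpha'}$ and $\omega_0=1/(L\sqrt{2B})$.

A polynomial in $X$ of degree at most $q$ that is bounded by $1$ on $[1,2]$ is bounded by $11^q$ on $|X|=1$. This is Bernstein's growth inequality [10]. By Cauchy's estimate, all its coefficients are at most $11^q$ in absolute value.

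On these polynomials, with the supremum norm on $[1,2]$, consider the linear functional
$$X^j\mapsto\frac{\omega_0^{-2j}}{(2j)!\,b_j},\qquad j\le q .$$
It has norm at most $11^qe^{2/\omega_0}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[1,2]$ whose total variation obeys the same bound.

Push this measure forward by $\omega=\omega_0\sqrt X$ to obtain $\nu'$. The Taylor series of $\int\operatorname{sech}^2(\omega u)\,d\nu'$ and of $\cos u$ agree through order $2q$. For $|u|\le L$ we have $(\omega u)^2\le1/B$, so the two functions differ by at most
$$\|\nu'\|B^{-q}+e^{L\sqrt B}B^{-q}\le C'\,11^{-q/\alpha'} .$$
Here $C'$ depends only on $L$ and $\alpha'$. Take the least $q$ that makes this at most $\iota'$, and put $d\nu=d\nu'/\omega$. ∎

**Proof of Theorem 3.** Choose a constant even $k\ge8$ so large that $(2b+2)m/k\le\alpha/2$. This is possible because $m=O(\sqrt k)$. Use the lifted ending with
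$$n=\lceil\Gamma^{(2b+2)/k}\rceil,\qquad r=\lceil\Gamma^{1/2-\alpha}\rceil,\qquad\mu=\frac{\epsilon}{2r}.$$
Then $\bar n\le(n+1)^m=O(\Gamma^{\alpha/2})$.

Take $\nu$ from Lemma 3 with $L=\pi(k+1)$, $\iota'=\Gamma^{-6}$ and $\alpha'=\alpha/12$. Then $\|\nu\|=O(\Gamma^{\alpha/2})$. Setting $u=0$ shows that $\|\nu\|\ge1/2$.

Each link has probability $\mu$. For a link, draw $\omega$ from $|\nu|/\|\nu\|$, and put $x=\omega\lambda\bar x$ with $\lambda=(k+1)^{-1/2}$. Multiply $\bar y$ by the sign $\frac{d\nu}{d|\nu|}(\omega)$. For the bulk, put $x=\Gamma^{-7}\bar x/\Lambda$ and $y=\bar y$.

Part 2 is Lemma 1 with $J=\binom nk\ge\Gamma^{2b+2}/k^k$.

For part 1, put $\theta=\lambda V\odot w$ and $h=\eta\lambda^2/\|\nu\|\le1/4$. While $\|\theta\|_\infty\le\pi$, Lemma 3 shows that the links contribute $h\nabla U$ to the update, with $\mu'=0$, up to $h\Gamma^{-6}$ per coordinate. The bulk and the gradient error together contribute at most $2\eta\lambda\Gamma^{-7}$. For large $\Gamma$, therefore, $\|\xi^s\|_\infty\le h\Gamma^{-5}$.

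Apply Lemma 2 with $\vartheta=1/\Gamma$ and $\kappa=1/\Lambda$. For large $\Gamma$ we have $\delta\ge\Gamma^{-3}$ and $\iota\ge\Gamma^{-5}\ge\vartheta^{k-1}$. The available time is $hT=\Omega(\Gamma^{1-\alpha/2})$, while the time required is $O(r^2\bar n)=O(\Gamma^{1-3\alpha/2})$. So the lemma applies.

By (1), on all but an $\epsilon/8$ fraction of the bulk,
$$y\,\langle\lambda w_T,\bar x\rangle\ge\tfrac\pi2-\kappa\Lambda>0 .$$
The error is thus at most $\epsilon/2+\epsilon/8$. ∎

### C.4 Proof of Corollary 1

For the upper bounds, use Theorem 1 with $\zeta=\Gamma^{-7}$ and $R(0)=1$. For tanh take $\rho=1/2$ and $M=4$. For sine take $\rho=\frac12\log(\Gamma/2)$ and $M=e^{2\rho}=\Gamma/2$. In both cases $\Gamma^{-b}\le\zeta/(2M)$ for large $\Gamma$.

The lower bound for tanh is Theorem 3. For sine, use Theorem 2 with the least even $k\ge(2b+1)\log_2\Gamma$ and the largest admissible $r$. Then $r=\Theta\big(\sqrt\Gamma/(k\sqrt{\log k})\big)$. Also $2r/\epsilon\le\Gamma$, so precision $\Gamma^{-b}$ is covered by part 2. ∎

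## Appendix D: Large Learning Rates

**Proof of Theorem 4.** Let $k$ be the least even integer with $k\ge(\log d)^{3/2}$. Take $r=T$, $n=2k$ and the lifted ending. Since $m=O(\sqrt k)$, both $\Lambda$ and $n_r$ are $d^{o(1)}$. The total dimension is at most $d$, and we pad with zeros. Every unscaled example has $\|\bar x\|_1\le\Lambda$.

Let $p_1=1$. For $t\ge2$ let
$$p_t=\mathbb P[\langle v_{t-1},a\rangle=0]=2^{-k}\binom k{k/2}\ge\frac1{k+1}.$$
Give link $t$ probability $\mu n_t/p_t$, with $\mu$ chosen so that these probabilities sum to $\epsilon/4$. Then $1/\mu\le d^{1/2+o(1)}$. Put
$$A=3\log d,\qquad\lambda=\sqrt{A/(\eta\mu)}\le d^{-4},\qquad x=\lambda\bar x,\qquad y=\bar y .$$

Part 2 is Lemma 1 with $J=2^k$. Its hypothesis holds for large $d$ because $\log2>1/2$.

For part 1, put $\theta=\lambda w$. The run satisfies $\|\theta^0\|_\infty\le d^{-3}$ and
$$\theta^{s+1}=\theta^s+\frac A\mu\,\mathbb E\big[y\,\bar x\operatorname{sech}^2\langle\theta^s,\bar x\rangle\big]+\xi^s,\qquad\|\xi^s\|_\infty\le d^{-4}. \tag{4}$$
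We compare it with $\bar\theta^s=A(V_1,\dots,V_s,0,\dots,0)$. For $s<T$, the number $\langle\bar\theta^s,\bar x\rangle/A$ is always an integer. There are three cases.

- On links $t\le s$ it is odd, and hence nonzero.
- On link $s+1$ it vanishes with probability $p_{s+1}$. On that event $y=\varsigma V_{s+1,j}$. The conditional mean of $y\bar x$ is then $V_{s+1}/n_{s+1}$ in block $s+1$ and zero elsewhere.
- On later links and on the bulk it always vanishes, and $\mathbb E[y\bar x]=0$ on each of these types. For links this is because $\chi$ and $\varsigma$ are independent with mean zero. For the bulk it is because $m<k$.

Therefore
$$\bar\theta^{s+1}=\bar\theta^s+\frac A\mu\,\mathbb E\big[y\,\bar x\,\mathbf 1\{\langle\bar\theta^s,\bar x\rangle=0\}\big]. \tag{5}$$

Let $E_s=\|\theta^s-\bar\theta^s\|_\infty$, and suppose $E_s\le d^{-2}$. The pre-activations in (4) and (5) then differ by at most $\Lambda d^{-2}\le1$. We have $1-\operatorname{sech}^2u\le u^2$ and $\operatorname{sech}^2u\le4e^{-2|u|}$. So the factor $\operatorname{sech}^2$ in (4) differs from the indicator in (5) by at most
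$$\Lambda^2d^{-4}+4e^{2-2A}=d^{-4+o(1)} .$$
For large $d$ this gives
$$E_{s+1}\le E_s+\frac{A\Lambda}\mu\,d^{-4+o(1)}+d^{-4}\le E_s+d^{-3}.$$
By induction, $E_T\le(T+1)d^{-3}\le d^{-2}$.

By (1), $y\langle w_T,x\rangle\ge A-1$ on all but an $\epsilon/8$ fraction of the bulk. The loss never exceeds $2$, so
$$R(w_T)\le2\cdot\frac\epsilon4+2\cdot\frac\epsilon8+2e^{2-2A}\le\epsilon .\qquad∎$$
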